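# A monotonicity approach to remanent memory in Hebbian-like neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Hopfield network of $N$ neurons storing $\alpha N$ random patterns, with the self-couplings produced by Hebb's rule, and we study its noiseless dynamics at long times. We prove that overload never erases a memory. For every $\alpha>0$ and every random cue of positive overlap, the large-$N$ Mattis magnetization converges in time to a limit strictly between $0$ and $1$. The same holds with arbitrarily weak self-couplings if updates are sufficiently asynchronous. Under parallel updates the relaxation is never exponential, even below the critical load. For sequential updates started near a pattern, we also follow the finite network up to its fixed point. At every load and dreaming time, and in any update order, the overlap stays above $(\pi-3)/(\pi-2)\approx0.124$, up to an arbitrarily small error.

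## 1 Introduction

The Hopfield network [1] is the reference model of associative memory, and its best-known limitation is the blackout catastrophe: when the load $\alpha=P/N$ exceeds about $0.14$, the retrieval states disappear from the equilibrium theory [2]. Rigorous results include energy barriers and error correction at small load [3, 4] and, recently, the free energy at every load [5].

Equilibrium theory does not say where an overloaded network actually goes. Since the eighties, simulations have shown that it stops at a positive *remanent* overlap with the pattern [2, 6]. Spin glasses behave similarly [6, 7], and whether a mean-field glass forgets its initial state is a long-debated question [8]. Exact equations for the dynamics are known [6, 9], but their size grows with time, and they have mostly been solved numerically, see [10] for self-couplings and [11] for transient retrieval. Remanence has been proved in some short-range systems [12]. We know of no proof for an overloaded Hopfield network.

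Agliari, Fachechi and Luongo [13] approached retrieval through the spectrum of the coupling matrix. They treated Hebb's rule and the dreaming kernel [14], built from patterns or from noisy examples, and they kept the diagonal of the matrix, so that it is positive semidefinite. From a Gaussian approximation of a single update, they suggested that an overloaded network stops on a sphere of nonzero radius around the pattern, and that dreaming shrinks this sphere.

In this paper we prove a form of this picture, with no approximation and no restriction on the load. Two facts are responsible. First, although the network is frustrated, the effective neuron that describes it at large $N$ is *monotone*, and this implies that forgetting a cue requires infinitely many flips per neuron. Second, the spectrum allows only finitely many. We also prove that the relaxation is slow, and we obtain an explicit bound that holds up to the fixed point, at every dreaming time.

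We set up the models in Sec. 2, establish monotonicity in Sec. 3, and state the main theorems in Sec. 4. Their scope is discussed in Sec. 5. Proofs are given in the Appendices.

## 2 The framework: couplings, dynamics and cues

We write $x\sim\mathrm{Rad}(p)$ for a $\pm1$ variable of mean $p$. The patterns $\xi^1,\dots,\xi^P$ are the rows of a $P\times N$ matrix $\xi$ with independent $\mathrm{Rad}(0)$ entries. The thermodynamic limit is $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$, and "w.h.p." means with probability tending to one. We consider
$$J^0=\frac1N\xi^T\xi,\qquad J(t)=(1+t)J^0(I+tJ^0)^{-1},\qquad J_\kappa=J^0+(\kappa-1)\frac PN I .$$
Here $J(t)$ is the dreaming kernel at dreaming time $t\ge0$, and $J_\kappa$ is Hebb's matrix with its diagonal multiplied by $\kappa\ge0$. Thus $\kappa=1$ is the Hebbian model of [13], and $\kappa=0$ is the model without self-couplings. Recall that $\|J^0\|\to(1+\sqrt\alpha)^2$.

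**Definition 1 (Dynamics).** Updating neuron $i$ means replacing $\sigma_i$ by the sign of $(J\sigma)_i$, with no change if this field vanishes.

- In the *$u$-dynamics*, $u\in(0,1]$, each neuron is selected independently with probability $u$ at each step, and the selected neurons are updated simultaneously. The case $u=1$ is the parallel dynamics of [13].
- In a *sequential dynamics*, neurons are updated one at a time, in an arbitrary order that may depend on the patterns.

A *cue of quality* $p\in(0,1]$ is an initial state such that the products $\xi^1_i\sigma^{(0)}_i$ are i.i.d. $\mathrm{Rad}(p)$ and independent of $\xi$.

**Remark 1.** These matrices cover the three settings of [13] in its regime of infinitely many examples. For examples of quality $r>0$, the supervised and unsupervised Hebbian matrices are $r^2J_1$ and $r^2J_{1/r^2}$, built on the ground patterns. Their dreaming versions are positive multiples of $J(t')+cI$, with $t',c\ge0$ converging as $N\to\infty$. The proof of Theorem 3 applies to these unchanged.

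## 3 Monotonicity properties of the dynamics

In this section we consider the $u$-dynamics of $J_\kappa$, started from a cue of quality $p$.

**Definition 2 (Effective neuron).** Take $s_0\sim\mathrm{Rad}(p)$, i.i.d. Bernoulli$(u)$ variables $\omega_n$, and a centered Gaussian sequence $z$ with covariance $C$, these three being independent. Set
$$h_n=m_n+\sqrt\alpha\,z_n+\kappa\alpha\,s_n+\sum_{k<n}K_{nk}\big(\sqrt\alpha\,z_k+\alpha s_k\big).\tag{1}$$
Let $s_{n+1}=\operatorname{sign}h_n$ if $\omega_n=1$ and $h_n\neq0$, and let $s_{n+1}=s_n$ otherwise. Writing $s_n=F_n(s_0,\omega,z)$, the coefficients are
$$m_n=\mathbb Es_n,\qquad C_{kl}=\mathbb Es_ks_l,\qquad K_{nk}=\frac1{\sqrt\alpha}\frac{\partial}{\partial\theta_k}\mathbb EF_n(s_0,\omega,z+\theta)\Big|_{\theta=0}\quad(k<n).\tag{2}$$

The definition is recursive, since $F_n$ involves only earlier coefficients and $z_0,\dots,z_{n-1}$. These are the equations of [6, 9], with the noise written so that it passes through the same kernel $K$ as the spins. Their validity follows from message-passing theory [15].

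**Proposition 1.** *The process is well defined, and every matrix $(C_{kl})_{k,l\le n}$ is nonsingular. For fixed $n$, the empirical law over $i$ of $\big(\xi_i^1\sigma_i^{(k)},\,\xi^1_i(J_\kappa\sigma^{(k)})_i\big)_{k\le n}$ converges in probability, in Wasserstein-2 distance, to the law of $(s_k,h_k)_{k\le n}$.*

The proof is in App. A. Thus $m_n$ is the limiting Mattis magnetization after $n$ steps. We shall also use
$$f_n=\mathbb P(s_{n+1}\ne s_n),\qquad d_n=\mathbb P(s_{n+2}\neq s_n),\qquad \Lambda_n=\sum_{k<n}d_k,\qquad \phi_n=\mathbb P(s_0=\dots=s_n=1).$$
So $f_n$ is the fraction of neurons flipping at step $n$, and $\phi_n$ is the fraction that have always agreed with the pattern. The quantity $\Lambda_n\le2\sum_kf_k$ counts flips while disregarding two-cycles.

**Lemma 1.** *For all $k<n$ one has $K_{nk}\ge0$ and $m_n\ge0$. Moreover, $F_n$ is nondecreasing in $s_0$ and in every $z_k$.*

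This yields the inequality on which our approach rests.

**Proposition 2 (Forgetting costs flips).** *Let $\varepsilon=\min\{p/\sqrt\alpha,\ \sqrt\alpha/2,\ 1/6\}$. There is an absolute constant $c_0$ such that, for all $\kappa\ge0$, $u\in(0,1]$ and $n\geq1$,*
$$\min\{m_n,\phi_n\}\ \ge\ p\,\mathbb P\Big(\max_{k<n}|z_k|<\varepsilon\Big)\ \ge\ p\,\exp\Big[-c_0\frac{1+\Lambda_n}{\varepsilon^2}\Big].\tag{3}$$

Both statements are proved in App. B. Time enters the last bound only through the number of flips.

## 4 Spectral bounds at work: memory at every load

It is classical that $\sigma^TJ\sigma$ cannot decrease under parallel updates when $J$ is positive semidefinite [16]. We need a quantitative version, valid also when $J^0$ has an extensive kernel.

**Lemma 2.** *For every $\alpha>0$ there is $c>0$ such that, w.h.p., $v^TJ^0v\ge c|v|^2$ for all $v\in\{-1,0,1\}^N$.*

**Theorem 1 (Remanence).** *Let $\alpha>0$ and $p\in(0,1]$ be arbitrary.*

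1. *Suppose that $\kappa\ge1$, or that $0<\kappa<1$ and $u\le\kappa^2\alpha/16$. Then $\sum_nf_n<\infty$, the limit $m_\infty=\lim_n m_n$ exists, and*
$$c\le m_\infty\le1-c,\qquad \inf_nm_n\ge c,\qquad\inf_n\phi_n\ge c,$$
*where $c>0$ depends only on $\alpha,\kappa,p$.*
2. *For parallel updates and any $\kappa\ge0$, including $\kappa=0$, one has $\sum_nd_n^2<\infty$ and $m_n\ge e^{-o(\sqrt n)}$.*

The proofs are in App. C. By the first part, the network settles at Hamming distance $N(1-m_\infty)/2$ from the pattern, a fraction of $N$ strictly between $0$ and $1/2$. By the second, even the model without self-couplings never forgets at an exponential rate.

**Remark 2.** The radius depends on the cue, whereas the one-step picture of [13] has a single radius. Indeed, for $\alpha>1$ the spectrum of $J^0$ lies asymptotically between $(\sqrt\alpha-1)^2$ and $(\sqrt\alpha+1)^2$. For $\kappa\ge1$, inequality (6) below then gives $\sum_nf_n\le\sqrt\alpha/(\sqrt\alpha-1)^2$. Hence $m_\infty=p+O(\alpha^{-1/2})$ at large load.

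Iterating a one-step map would suggest geometric convergence. The true dynamics is slower.

**Theorem 2 (Slow relaxation).** *For parallel updates, $\kappa\ge1$, and every $\alpha>0$ and $p\in(0,1]$,*
$$\limsup_{n\to\infty}f_n^{1/n}=1 .$$

The proof is in App. D. Note that the retrieval phase is included.

So far $N$ has been sent to infinity before $n$. We now follow the finite network for arbitrarily long times, and we include dreaming. Let $g=g(\alpha,t)\in(0,1]$ be the limit of $N^{-1}\operatorname{Tr}(I+tJ^0)^{-1}$. By the Marchenko–Pastur theorem,
$$1-g=\frac{\alpha tg}{1+tg}.\tag{4}$$
Let $Q(\sigma)=N^{-1}\sigma^TJ(t)\sigma$ be the mean stability of $\sigma$, and put
$$q(\alpha,t)=\frac{1+t}{t}\Big(1-\frac g{1+tg}\Big),\qquad q(\alpha,0)=1+\alpha,\qquad\beta=1-\frac2\pi .$$
The number $q(\alpha,t)$ is the mean pattern stability computed in [13]. The same function bounds the stability of every configuration.

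**Proposition 3.** *For all $\alpha>0$ and $t\ge0$, $Q(\xi^\mu)\to q(\alpha,t)$ in probability, uniformly in $\mu$. Moreover, for every $\epsilon>0$, w.h.p.*
$$\max_{\sigma\in\{-1,1\}^N}Q(\sigma)\le q(\alpha/\beta,t)+\epsilon .$$

**Theorem 3 (No blackout up to the fixed point).** *For all $\alpha>0$, $t\ge0$ and $\epsilon>0$ there is $\delta>0$ such that the following holds w.h.p. For every pattern $\xi^\mu$, every sequential dynamics of $J(t)$ started within Hamming distance $\delta N$ of $\xi^\mu$ makes fewer than $N/2$ flips in total, and satisfies at all times*
$$\frac1N\,\xi^\mu\cdot\sigma\ \ge\ 1-\frac1{(\pi-2)(1+tg)}-\epsilon\ \ge\ \frac{\pi-3}{\pi-2}-\epsilon .$$

The proofs are in App. E. For $\alpha<1$ one has $g\ge1-\alpha$, so the bound on the radius shrinks as $O(1/t)$ under dreaming.

## 5 Discussion

These results are consistent with the equilibrium transition at $\alpha\approx0.14$. The diagonal shifts the energy by a constant and is invisible at equilibrium. In the dynamics, it makes every flip dissipate a fixed amount of energy. Theorem 3 shows that this amount, for Hebb's own diagonal, is enough at every load, because $\pi>3$. Theorem 1 shows that for random asynchronous updates any positive amount is enough, from any cue of positive quality.

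Theorem 2 shows that the final state is nevertheless fragile. If the activity died out geometrically, too many neurons would be left just above their threshold, and they would sustain more activity than was assumed. This is a rigorous instance of the stability arguments used for glasses [17].

Three questions remain open. At $\kappa=0$ we do not prove remanence, although (3) reduces it to $\sum_nd_n<\infty$. In Theorem 1 we do not exchange the limits in $N$ and $n$. Finally, for $t>0$ we treat only sequential updates started near a pattern.

## A Proof of Proposition 1

Suppose that $(C_{kl})_{k,l\le n}$ is nonsingular. Then the derivatives defining $K_{n+1,k}$ exist. Given $s_0$ and $(\omega_k,z_k)_{k<n}$, the field $h_n$ is a nondegenerate Gaussian, so $s_{n+1}$ takes both values with positive probability. Hence $s_{n+1}$ is not a linear combination of $s_0,\dots,s_n$, and nonsingularity propagates. This also shows that $f_n>0$ and $\mathbb P(h_n=0)=0$.

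By a gauge transformation we may take $\xi^1=\mathbf 1$. Then $J^0=N^{-1}\mathbf 1\mathbf 1^T+A^TA$, where $A$ is $(P-1)\times N$ with independent entries $\pm N^{-1/2}$.

We use the following case of the state evolution theorem of [15, Sec. 2.3]. Let $G_n$ and $H_n$ be Lipschitz functions, applied coordinatewise. Starting from $v^0=\sigma^{(0)}$, define
$$x^n=Av^n-\sum_{k<n}b_{nk}y^k,\qquad y^n=G_n(x^0,\dots,x^n),$$
$$\eta^n=A^Ty^n-\sum_{k\le n}a_{nk}v^k,\qquad v^{n+1}=H_{n+1}(\eta^0,\dots,\eta^n;\sigma^{(0)},\omega).$$
Define scalar counterparts by taking $(x_k)$ and $(\eta_k)$ centered Gaussian, independent of $(s_0,\omega)$, with $\mathbb Ex_kx_l=\mathbb Ev_kv_l$ and $\mathbb E\eta_k\eta_l=\alpha\mathbb Ey_ky_l$. Set $b_{nk}=\mathbb E\partial_kH_n$ and $a_{nk}=\alpha\mathbb E\partial_kG_n$. If these covariances are nonsingular, the empirical law of $(\sigma^{(0)},\omega,\eta^0,\dots,\eta^n)$ converges almost surely, in Wasserstein-2 distance, to its scalar counterpart.

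Fix a time horizon. Complete $K$ to a lower triangular matrix with unit diagonal, and put $R=I-K^{-1}$. Choose $G_n=\sum_{k\le n}K_{nk}x_k$. Let $H_n$ be the mollification, at scale $\rho$, of
$$\eta\mapsto F_n\big(s_0,\omega,K^{-1}\eta/\sqrt\alpha\big).$$
This function is locally constant off finitely many hyperplanes. When $\eta=\sqrt\alpha Kz$, (2) shows that its mean response to a shift of $\eta$ is $(K-I)K^{-1}=R$.

Let $\rho\to0$. By induction, the scalar variables $(\eta,v)$ converge in $L^2$, under a suitable coupling, to $(\sqrt\alpha Kz,s)$. In particular the covariances are nonsingular for small $\rho$. Gaussian integration by parts gives $b_{n\cdot}=\mathrm{Cov}(\eta)^{-1}\mathbb E[\eta\, v_n]$, so $b\to R$.

Write $a\approx a'$ if $\lim_{\rho\to0}\limsup_N|a-a'|^2/N=0$. Since $x=(I-R)y$,
$$Av^n=y^n+\sum_{k<n}(b_{nk}-R_{nk})y^k\approx y^n .$$
Assume inductively that $v^n\approx\sigma^{(n)}$. As $\|A\|$ is bounded,
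$$J_\kappa\sigma^{(n)}\approx\hat h^n:=m_n\mathbf 1+(\kappa-1)\alpha v^n+\eta^n+\alpha\sum_{k\le n}K_{nk}v^k .$$
The joint empirical law of $(\omega,v,\hat h)$ tends to that of $(\omega,s,h)$, and $h_n$ has no atom at zero. Hence
$$\sigma^{(n+1)}\approx\omega_n\operatorname{sign}\hat h^n+(1-\omega_n)v^n\approx v^{n+1},$$
which closes the induction. ∎

## B Proofs of Lemma 1 and Proposition 2

**Monotonicity.** For $b=\pm1$, let $F_n^{b}$ be the map obtained by replacing each $m_k$ with $bm_k$ in (1), keeping $K$ fixed. Then
$$F^{-b}_n(-s_0,\omega,-z)=-F_n^b(s_0,\omega,z).$$
Suppose that $m_j\ge0$ and $K_{jk}\ge0$ for $j\le n$. All coefficients in (1) are then nonnegative, and the update is nondecreasing in $(s_j,h_j)$. So $F^b_{n+1}$ is nondecreasing in $(b,s_0,z)$, and (2) gives $K_{n+1,k}\ge0$.

For $j\le n+1$, let $a_j^\pm=\mathbb EF_j^+(\pm1,\omega,z)$. Since $z$ and $-z$ have the same law,
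$$a_j^++a_j^-=\mathbb E\big[F_j^+(1,\omega,z)-F_j^-(1,\omega,z)\big]\ge0,$$
$$a_j^+=\tfrac12\,\mathbb E\big[F_j^+(1,\omega,z)-F_j^-(-1,\omega,z)\big].$$
The last integrand is nonnegative. Therefore
$$m_j=\tfrac{1+p}2a_j^++\tfrac{1-p}2a_j^-\ \ge\ p\,a_j^+=p\,\mathbb P\big(F_j^+(1,\omega,z)\ne F_j^-(-1,\omega,z)\big).\tag{5}$$
In particular $m_{n+1}\ge0$, which proves Lemma 1.

**Signal and feedback cannot both be small.** Put $\chi_n=\sum_{k<n}K_{nk}$. By (2), $\sqrt\alpha\chi_n$ is the response of $\mathbb Es_n$ to the shift $z\to z+x\mathbf 1$.

Fix $\omega$, and let $E=\{z:F_n(1,\omega,z)=1\}$. This is an increasing set. Its probability $e$ is at least $1/2$, by the formula for $a_n^+$ applied at fixed $\omega$. Write $z=By$, where $y$ is standard Gaussian and $B$ has unit rows. If $|y-y'|\le x$ and $By'\in E$, then $By+x\mathbf 1\in E$. The Gaussian isoperimetric inequality [18] thus gives
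$$\mathbb P(z+x\mathbf 1\in E)\ge\Phi\big(\Phi^{-1}(e)+x\big),$$
where $\Phi$ is the normal distribution function.

The function $\Phi'\circ\Phi^{-1}$ is concave, so the derivative at $x=0$ is at least $\sqrt{2/\pi}\,(1-e)$. Now average over $\omega$. We have $\mathbb P(s_0=1)\ge1/2$, and the case $s_0=-1$ contributes a nonnegative response. Hence $\sqrt\alpha\chi_n\ge(1-a_n^+)/\sqrt{2\pi}$. With (5),
$$m_n+\frac\alpha2\chi_n\ \ge\ pa_n^++\frac{\sqrt\alpha}6(1-a_n^+)\ \ge\ \sqrt\alpha\,\varepsilon .$$

**The first inequality in (3).** Suppose that $\max_{k<n}|z_k|<\varepsilon$. If $s_0=\dots=s_j=1$ with $j<n$, then
$$h_j>m_j+\alpha\chi_j-\sqrt\alpha\,\varepsilon(1+\chi_j)\ge m_j+\frac\alpha2\chi_j-\sqrt\alpha\,\varepsilon\ge0 .$$
Thus $F_j^+(1,\omega,z)=1$ for all $j\le n$, and by symmetry $F_j^-(-1,\omega,z)=-1$. The bound on $m_n$ follows from (5). The bound on $\phi_n$ follows from $\mathbb P(s_0=1)\ge p$.

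**The second inequality in (3).** This is a standard chaining estimate [18]. We have $\mathbb E(z_k-z_l)^2=4\mathbb P(s_k\ne s_l)\le4$. Let $L=\Lambda_n+2$, and assign positions in $[0,L]$ as follows. Place the zero variable at $0$. After a unit gap, place $z_0,z_2,\dots$ with spacings $d_0,d_2,\dots$. After another unit gap, place $z_1,z_3,\dots$ with spacings $d_1,d_3,\dots$. The variance of any difference is then at most four times the distance between the positions.

In each occupied dyadic subinterval of $[0,L]$ choose a representative, taking the zero variable for the whole interval. Call *link* the difference between a representative and that of the parent interval. Level $j$ has at most $2^j$ links, each of variance at most $8L2^{-j}$. Every $z_k$ is a sum of links, one for each level.

Choose $j_0$ with $2^{j_0-1}<L/\varepsilon^2\le2^{j_0}$. Require each link of level $j$ to be at most $\varepsilon2^{-|j-j_0|/4}/12$ in modulus. These thresholds sum to less than $\varepsilon$. Šidák's inequality states that $\mathbb P(\bigcap_i\{|X_i|\le x_i\})\ge\prod_i\mathbb P(|X_i|\le x_i)$ for a centered Gaussian vector. With $y$ standard normal, it gives
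$$-\log\mathbb P\Big(\max_{k<n}|z_k|<\varepsilon\Big)\le-2^{j_0}\sum_{i\in\mathbb Z}2^i\log\mathbb P\big(|y|\le2^{i/2-|i|/4}/34\big).$$
The series converges, and $2^{j_0}<2L/\varepsilon^2$. ∎

## C Proofs of Lemma 2 and Theorem 1

**Lemma 2.** Let $v$ have $k\ge1$ nonzero entries. Put $\vartheta_k(\lambda)=\mathbb Ee^{-\lambda S_k^2/k}$, where $S_k$ is a sum of $k$ independent signs. Markov's inequality gives
$$\mathbb P(v^TJ^0v\le ck)\le e^{\lambda cN}\vartheta_k(\lambda)^P .$$
For $\lambda>0$ we have $\vartheta_k(\lambda)<1$, and $\vartheta_k(\lambda)\to(1+2\lambda)^{-1/2}$ as $k\to\infty$. Hence $\sup_k\vartheta_k(1)<1$.

The number of vectors with $k\le\rho N$ grows at an exponential rate that vanishes with $\rho$. A union bound with $\lambda=1$ therefore handles them when $\rho$ and $c$ are small. For $k>\rho N$, choose $\lambda$ with $(1+2\lambda)^{-\alpha/2}<1/9$, and take $c\le1/\lambda$. For large $N$ the union bound is then at most $(3e/9)^N\to0$. ∎

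**Theorem 1, part 1.** Write $\sigma^{(n+1)}-\sigma^{(n)}=2v$, so that $|v|^2$ is the number of flips. Each flip follows its field, so $v^TJ_\kappa\sigma^{(n)}\ge0$. Consequently
$$\sigma^{(n+1)T}J_\kappa\sigma^{(n+1)}-\sigma^{(n)T}J_\kappa\sigma^{(n)}\ \ge\ 4v^TJ_\kappa v .\tag{6}$$
Summed over any number of steps, the left side is at most $N\|J^0\|$.

If $\kappa\ge1$, Lemma 2 gives $v^TJ_\kappa v\ge c|v|^2$. If $\kappa<1$, then $v$ is supported on the selected set, which is independent of $\xi$ and has size $(u+o(1))N$ with $u<\alpha$. The smallest eigenvalue of the corresponding block of $J^0$ tends to $(\sqrt\alpha-\sqrt u)^2$ [19]. For $J_\kappa$ it tends to $\kappa\alpha-2\sqrt{\alpha u}+u>\kappa\alpha/2$, so we may take $c=\kappa\alpha/2$.

In both cases Proposition 1, applied at each finite horizon, gives
$$\sum_nf_n\le\frac{(1+\sqrt\alpha)^2}{4c}.$$
Hence $s_n$ is almost surely eventually constant, $m_\infty$ exists, and $\Lambda_n$ is bounded. The lower bounds follow from (3).

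For the upper bound, let $\phi=\inf_n\phi_n>0$. Since $x^TCx=\mathbb E(\sum_kx_ks_k)^2\ge\phi(\sum_kx_k)^2$, we have $\mathbf 1^TC^{-1}\mathbf 1\le1/\phi$ at every horizon. The Cameron–Martin formula and the symmetry of the cube give
$$\mathbb P\Big(\max_{k<n}|z_k+a|<\varepsilon\Big)\ge e^{-a^2/2\phi}\,\mathbb P\Big(\max_{k<n}|z_k|<\varepsilon\Big),$$
which is bounded below uniformly in $n$. Take $a=\varepsilon+(1+\alpha+\kappa\alpha)/\sqrt\alpha$. On the event on the left, $h_k<0$ for all $k<n$. So $s_n=-1$ provided the neuron has been selected at least once. Letting $n\to\infty$ bounds $m_\infty$ away from $1$.

**Theorem 1, part 2.** For parallel updates, the symmetry of $J_\kappa$ gives
$$\|J_\kappa\sigma^{(n+1)}\|_1-\|J_\kappa\sigma^{(n)}\|_1=(\sigma^{(n+2)}-\sigma^{(n)})^TJ_\kappa\sigma^{(n+1)} .$$
In the limit,
$$\mathbb E|h_{n+1}|-\mathbb E|h_n|=2\,\mathbb E\big[|h_{n+1}|;\,s_{n+2}\ne s_n\big].\tag{7}$$
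Also $\mathbb E|h_n|\le\limsup_N\|J_\kappa\|<\infty$.

We claim that all entries of $C$ are nonnegative. By Pitt's theorem [20], bounded nondecreasing functions of a Gaussian vector with nonnegative covariances are nonnegatively correlated. This remains true after adjoining the independent variable $s_0$. So if the claim holds up to time $n$, Lemma 1 gives $C_{k,n+1}\ge m_km_{n+1}\ge0$.

Write $z_k=z_k'+C_{kn}z_n$, with $z'$ independent of $z_n$. Given $s_0$ and $z'$, the quantity $h_n-\sqrt\alpha z_n$ is nondecreasing in $z_n$. Hence $\mathbb P(|h_n|\le x)\le x/\sqrt\alpha$ for every $n$. The right side of (7) is therefore at least
$$2\int_0^\infty(d_n-x/\sqrt\alpha)_+\,dx=\sqrt\alpha\,d_n^2 .$$
So $\sum_nd_n^2<\infty$, whence $\Lambda_n=o(\sqrt n)$. Now apply (3). ∎

## D Proof of Theorem 2

Suppose that $f_n$ decays exponentially. Let $T$ be the last $k$ with $s_{k+1}\ne s_k$, with $T=-1$ if there is none. Put
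$$\ell_n=\sum_{k\ge n}f_k,\qquad\tau_n=\mathbb P(T\ge n),\qquad\Omega_0=\{s_k=1\text{ for all }k\}.$$
We have $0<\tau_n\le\ell_n$, and $\mathbb P(\Omega_0)>0$ by Theorem 1. The subscript $\infty$ denotes limits in $L^2$. We shall show that the probability of flipping after time $n$ exceeds $\tau_n$, which is absurd.

**Step 1: the feedback is a compact perturbation.** Let $\mathcal H$ be the $L^2$ space of functions of the path $(s_k)$, and let $\mathcal S\subset\mathcal H$ be the closed span of the $s_k$. Let $Z$ be the linear isometry on $\mathcal S$ with $Z(s_k)=z_k$. Define an operator $\mathcal R$ on $\mathcal S$ by
$$\langle\mathcal Ra,a'\rangle=\alpha^{-1/2}\,\mathbb E[a\,Z(a')].$$
Gaussian integration by parts and (2) give $r_n:=\mathcal Rs_n=\sum_{k<n}K_{nk}s_k$. Hölder's inequality gives $\|\mathcal Ra\|_2=O(\|a\|_{4/3})$, so
$$\|r_k-r_l\|_2=O(|\ell_k-\ell_l|^{3/4}).\tag{8}$$

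The path takes countably many values, so the embedding of $\mathcal H$ into $L^{4/3}$ is compact. Hence $\mathcal R$ is compact. By triangularity, the range of $I+\mathcal R$ contains every $s_k$. By the Fredholm alternative, $I+\mathcal R$ is invertible. With $\psi_n=(I+\mathcal R)s_n$, equation (1) becomes
$$h_n=\kappa\alpha s_n+w_n,\qquad w_n=m_n+\alpha r_n+\sqrt\alpha Z(\psi_n).$$

**Step 2: late double flips are rare.** Consecutive flips at times $k<l$ force $|w_k-w_l|>2\kappa\alpha$. Consider the times $k$ for which $\ell_k$ lies in a given interval of length $x$. Kolmogorov's maximal inequality and (8) bound the oscillations over these times:
$$\mathbb E\operatorname{osc}(r)^2=O(x^{3/2}),\qquad\mathbb E\operatorname{osc}(Z(\psi))^4=O(x^2),\qquad\operatorname{osc}(m)\le2x .$$
So two flips occur among these times with probability $O(x^{3/2})$.

Assign to each pair of consecutive flip times $k,l\ge n$ the smallest dyadic subinterval of $(0,\ell_n]$ containing $\ell_k$ and $\ell_l$. Different pairs receive different intervals, since each pair straddles the midpoint of its interval. The expected number of pairs is $\ell_n-\tau_n$. Thus
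$$\ell_n-\tau_n=O\Big(\sum_{j\ge0}2^j(2^{-j}\ell_n)^{3/2}\Big)=O(\ell_n^{3/2}).$$
Hence $\ell_n=O(\tau_n)$, and two flips occur from time $n$ on with probability $O(\tau_n^{3/2})$. Together with (8), this gives
$$\big\|\psi_k-\psi_\infty+2s_\infty1_{T\ge k}\big\|_2=O(\tau_k^{3/4}).\tag{9}$$

**Step 3: a direction that delays flips.** We construct $\zeta\in\mathcal S$ such that
$$\langle\zeta,\psi_\infty\rangle=0,\qquad\langle\zeta,\psi_k\rangle\ge\tau_k^{2/3}\quad\text{for all }k.\tag{10}$$
First, $\mathbb P(s_k\ne s_\infty)>0$ for every $k$. Otherwise $h_k=h_\infty$, and $s_\infty h_\infty\ge0$ would give $f_k=0$. With Step 2, it follows that $\mathbb P(s_k\neq s_\infty)\ge c\tau_k$ for all $k$ and some $c>0$.

Let $\zeta'=-s_\infty\tau_T^{-1/3}1_{T\ge0}+a1_{\Omega_0}$, with $a$ chosen so that $\langle\zeta',s_\infty\rangle=0$. It belongs to $\mathcal H$, since $\sum_k(\tau_k-\tau_{k+1})\tau_k^{-2/3}\le3$. Moreover,
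$$\langle\zeta',s_k\rangle=\langle\zeta',s_k-s_\infty\rangle=2\,\mathbb E\big[\tau_T^{-1/3};\,s_k\ne s_\infty\big]\ge2c\,\tau_k^{2/3}.$$
Projecting $\zeta'$ on $\mathcal S$, applying $(I+\mathcal R^*)^{-1}$ and rescaling gives (10).

**Step 4: reduction to a Gaussian event.** On $\Omega_0$ we have $r_k=\chi_k$, so (8) gives $|\chi_k-\chi_\infty|=O(\tau_k^{3/4})$. Until its first flip, a neuron with $s_0=1$ feels the field
$$V_k=m_k+\kappa\alpha+\alpha\chi_k+\sqrt\alpha Z(\psi_k).$$
Therefore
$$\tau_n\ge\tfrac12\,\mathbb P\big(V_k>0\text{ for all }k\le n,\ V_\infty<0\big).$$
Only the law of $V$ matters here, so from now on we take $Z$ to be an isonormal Gaussian process on all of $\mathcal H$. Define
$$U_k=V_k-\frac{1+\chi_k}{1+\chi_\infty}V_\infty,\qquad V'=V_\infty-\sqrt\alpha\,(1+\chi_\infty)Z(1_{\Omega_0}).$$
These variables are jointly independent of $Z(1_{\Omega_0})$. Given them, $V_\infty$ is Gaussian with mean $V'$ and a fixed positive variance. We ask it to lie in $(-c\sqrt{\tau_n},0)$, with $c$ small. This gives constants $c_1,c_2>0$ such that, for all $x>0$,
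$$\tau_n\ge c_1\sqrt{\tau_n}\,e^{-c_2x^2}\,\mathbb P\big(U_k\ge\sqrt{\tau_n}\text{ for all }k\le n,\ |V'|\le x\big).\tag{11}$$
The variables $B_k=Z(-s_\infty1_{T\ge k})$ have the law of a Brownian motion sampled at the times $\tau_k$. By (9), $U_k-2\sqrt\alpha B_k$ has mean and standard deviation $O(\tau_k^{3/4})$.

**Step 5: sparse sampling helps a Brownian motion stay positive.** Put $L=\log(1/\tau_n)$. By assumption, $L\ge c_3n$ for large $n$, with $c_3>0$. Fix $n_1$, and let $t_0<\dots<t_j$ be the distinct values of $\tau_k$ for $n_1\le k\le n$.

Sampled at these times, the three-dimensional Bessel process $X$ started at $0$ has density
$$\frac{2x_0x_j}{t_0}\prod_{i=1}^j\Big(1-e^{-2x_{i-1}x_i/(t_i-t_{i-1})}\Big)$$
relative to Brownian motion, on the positive orthant. Write $\rho_i=t_i/t_{i-1}$. We use Jensen's inequality, scaling, the convexity of $x\mapsto-\log(1-e^{-x})$, and $\mathbb EX_{t}X_{t'}\le3\sqrt{tt'}$. They give
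$$\log\mathbb P(B_k>0,\ n_1\le k\le n)\ge-\frac L2-O(1)-\sum_{i=1}^j\log\Big(1-e^{-6\sqrt{\rho_i}/(\rho_i-1)}\Big).$$
Each index $i$ contributes a positive amount. If $\log\rho_i\ge c_3/2$, this amount is at least a fixed multiple of $\log\rho_i$. The other indices account for at most $L/2$ of the total $\sum_i\log\rho_i=L+\log\tau_{n_1}$. So the sum contributes a fixed positive fraction of $L$ for large $n$.

We shall use the Gaussian shift inequality [18]: translating an event of probability $\Phi(a)$ by a vector of norm $b$ leaves probability at least $\Phi(a-b)$. The unit vector $-s_\infty1_{T\ge n}/\sqrt{\tau_n}$ raises every $B_k$, $k\le n$, by $\sqrt{\tau_n}$. Hence there is $\nu\in(0,1/2)$, independent of $n_1$, such that for large $n$
$$E=\{2\sqrt\alpha B_k\ge\sqrt{\tau_n},\ n_1\le k\le n\}\qquad\text{satisfies}\qquad\mathbb P(E)\ge e^{-(1/2-\nu)L}.$$

**Step 6: removing the errors.** Fix a small $\delta>0$, and let
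$$\mathcal N=\max\Big\{|V'|,\ \sup_k\tau_k^{-2/3}\big|U_k-2\sqrt\alpha B_{\max(k,n_1)}\big|\Big\}.$$
Split $Z(a)=Z(a1_{T<n_1})+Z(a1_{T\ge n_1})$, and include all means in the first part. This gives $\mathcal N\le\mathcal N_1+\mathcal N_2$. Both terms have finite expectation, because $\sum_k\tau_k^{1/12}<\infty$. Moreover, $\mathcal N_1$ is independent of $(E,\mathcal N_2)$.

The $k$-th Gaussian variable in $\mathcal N_2$ has variance $O(\tau_k^{1/6})$, uniformly in $n_1$. Each individual variance in $\mathcal N_2$ tends to zero as $n_1\to\infty$. Choose $n_1$ so that all of them are at most $\delta^2$. Gaussian concentration gives
$$\mathbb P\big(\mathcal N_2>\mathbb E\mathcal N_2+2\delta\sqrt L\big)\le e^{-2L}.$$
So, for large $n$, the event $E\cap\{\mathcal N\le3\delta\sqrt L\}$ has probability at least $\mathbb P(E)/4$.

Translate this event by $3\delta\sqrt{L/\alpha}\,\zeta$. By (10), on the translated event we have $U_k\ge\sqrt{\tau_n}$ for all $k\le n$, and $|V'|=O(\delta\sqrt L)$. By the shift inequality, its probability is at least $e^{-(1/2-\nu+O(\delta)+o(1))L}$. The constants in $O(\cdot)$ do not depend on $n_1$. Now (11) gives
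$$e^{-L}\ge e^{-(1-\nu+O(\delta)+o(1))L},$$
which is false for small $\delta$ and large $n$. ∎

## E Proofs of Proposition 3 and Theorem 3

It suffices to prove Proposition 3 for $t>0$, since $\|J(t)-J^0\|=O(t)$ w.h.p. and $q$ is continuous at $t=0$. Put $G=(I+tJ^0)^{-1}$ and $H(\sigma)=N^{-1}\sigma^TG\sigma$. Then
$$J(t)=\frac{1+t}t(I-G),\qquad Q=\frac{1+t}t(1-H).$$
Let $x_i\in\{\pm1\}^P$ be the $i$-th column of $\xi$.

**Patterns and diagonal.** The Sherman–Morrison formula gives $H(\xi^\mu)=\gamma_\mu/(1+t\gamma_\mu)$, where $\gamma_\mu=N^{-1}\xi^{\mu T}G_{(\mu)}\xi^\mu$ and $G_{(\mu)}$ omits pattern $\mu$. The Schur complement formula gives
$$G_{ii}^{-1}=1+\frac tN\,x_i^T\Big(I+\frac tN\sum_{j\ne i}x_jx_j^T\Big)^{-1}x_i .$$
By the Hanson–Wright inequality, these quadratic forms concentrate exponentially around the corresponding normalized traces. Omitting a row or a column changes those traces by $O(1/N)$. Hence $H(\xi^\mu)\to g/(1+tg)$ uniformly in $\mu$. Also, all the $G_{ii}$ are within $o(1)$ of their average, so $G_{ii}\to g$ uniformly.

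**The extremal bound.** Let $\theta=g(\alpha/\beta,t)$. We must show that $\min_\sigma H\ge\theta/(1+t\theta)-o(1)$. We use Gordon's inequality [21], much as in the projection bounds of [22]. Related Gaussian computations for the dreaming model appear in [23]. Binary patterns require the large overlaps to be treated separately.

The ridge regression identity reads
$$H(\sigma)=\min_{w\in\mathbb R^P}\big\{N^{-1}|\sigma-\xi^Tw|^2+|w|^2/t\big\},$$
and the minimizer satisfies $|w|^2\le t$. For any $D>0$, it follows that
$$\min_\sigma H\ge\min_{|w|^2\le t}\Psi(w),\qquad\Psi(w)=\frac1N\sum_i\ell(x_i\cdot w)+\frac{|w|^2}t,\qquad\ell(x)=\min\{(|x|-1)^2,D\}.$$

*Step 1: large coordinates.* Fix $\gamma>0$ and $k=\lceil t/\gamma^2\rceil$. Each admissible $w$ belongs, for some $S$ of size $k$, to
$$W_S=\{w:\ |w|^2\le t,\ |w_\mu|\le\gamma\text{ for }\mu\notin S\}.$$
Changing one column changes $\min_{W_S}\Psi$ by at most $D/N$. By McDiarmid's inequality and a union bound over at most $P^k$ sets, it suffices to bound $\mathbb E\min_{W_S}\Psi$ from below for one $S$.

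*Step 2: Gaussian replacement.* Replace the rows of $\xi$ outside $S$ by standard Gaussian rows. We claim that, in the limit $N\to\infty$, this changes the expectation by an amount that vanishes with $\gamma$.

Given $\delta>0$, smooth $\ell$ with uniform error at most $\delta$. Replace $W_S$ by a $\delta$-net contained in it, of size at most $(1+2\sqrt t/\delta)^P$. Replace the minimum by
$$\mathcal F=-\frac1{bN}\log\sum_we^{-bN\Psi(w)},$$
with $b=b(\delta)$ large. In both ensembles the expected error is $O(\delta)$, uniformly in $\gamma$, because $\Psi$ has Lipschitz constant $O(1+\|\xi\|/\sqrt N)$.

The third derivative of $\mathcal F$ in the entry $\xi_i^\mu$ is at most $c_\delta N^{-1}\langle|w_\mu|^3\rangle$ in modulus, where $\langle\cdot\rangle$ is the Gibbs average. Since $\ell$ is bounded, this average is within a constant factor of the one that omits column $i$. The latter does not depend on that column. Apply Lindeberg's replacement to the entries, finishing each column before the next. As $\sum_{\mu\notin S}|w_\mu|^3\le\gamma t$, the total error is at most $c'_\delta\gamma$. Letting $\gamma\to0$ and then $\delta\to0$ proves the claim.

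*Step 3: Gaussian comparison.* Drop the constraints $|w_\mu|\le\gamma$. Write $w=(a,se)$, with $a\in\mathbb R^S$, $s\ge0$ and $|e|=1$. Then $x_i\cdot w=v_i+s(\Gamma e)_i$, where $v_i=\sum_{\mu\in S}a_\mu\xi_i^\mu$ and $\Gamma$ is a standard Gaussian $N\times(P-k)$ matrix. By the Lipschitz bound and compactness in dimension $k+1$, it suffices to treat a fixed pair $(a,s)$ with $s>0$.

Gordon's inequality concerns two centered Gaussian arrays $X_{ij}$ and $Y_{ij}$. Suppose that their covariances agree when $i=i'$, and that those of $Y$ are at least those of $X$ otherwise. Then, for any constants $c_{ij}$, $\min_i\max_j(Y_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(X_{ij}-c_{ij})$.

Let $y\in\mathbb R^N$, $y'\in\mathbb R^{P-k}$ and $y_0\in\mathbb R$ be independent standard Gaussians. For a fixed closed set $\mathcal E\subset\mathbb R^N$, take as first index the pair $(e,x)$ with $x\in\mathcal E$, and as second index a unit vector $o$. Use $Y=o^T\Gamma e+y_0$, $X=o\cdot y+e\cdot y'$ and the constants $o\cdot x$. The covariances differ by $(1-o\cdot o')(1-e\cdot e')\ge0$. Hence
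$$\min_{|e|=1}\operatorname{dist}(\Gamma e,\mathcal E)+y_0\quad\text{stochastically dominates}\quad\operatorname{dist}(y,\mathcal E)-|y'|.\tag{12}$$

Put $\lambda=\theta/(1-\theta)$ and $\ell_\theta(x)=\min\{\theta(|x|-1)^2,D\}$. Then $\ell_\theta(x)\le\ell(x')+\lambda(x-x')^2$ for all $x,x'$. Conditionally on $v$, take
$$\mathcal E=\Big\{x:\ \frac1N\sum_i\ell(v_i+sx_i)\le\mathbb E\ell_\theta(v_1+sy_1)-\lambda\alpha s^2-\delta\Big\}.$$
By the law of large numbers, w.h.p. $\operatorname{dist}(y,\mathcal E)^2/N\ge\alpha+\delta/(2\lambda s^2)$, while $|y'|^2/N\to\alpha$. By (12), w.h.p. no vector $\Gamma e$ lies in $\mathcal E$.

Let $Y=|v_1+sy_1|$. Then $\mathbb EY^2=|w|^2$ and $\mathbb EY^4\le3t^2$, so removing the truncation costs at most $(1+3t^2)/D$. We obtain, w.h.p.,
$$\min_e\Psi\ge\theta\,\mathbb E(Y-1)^2+\frac{\mathbb EY^2}t-\lambda\alpha s^2-\delta-\frac{1+3t^2}D .\tag{13}$$

*Step 4: the scalar problem.* For $x\ge0$, put $\varrho=2\Phi(x)-1$. Comparing a square with its circumscribed disc gives $\varrho^2\le1-e^{-x^2}$. By the Cauchy–Schwarz inequality,
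$$(\mathbb E|x+y_1|)^2=\big(x\varrho+\sqrt{2/\pi}\,e^{-x^2/2}\big)^2\le x^2+2/\pi .$$
Thus $\operatorname{Var}|x+y_1|\ge\beta$. Conditioning on $v_1$ gives $\operatorname{Var}Y\ge\beta s^2$.

Equation (4) at load $\alpha/\beta$ says that $\beta(\theta+1/t)=\lambda\alpha$. The first three terms of (13) therefore add up to
$$\theta(\mathbb EY-1)^2+\frac{(\mathbb EY)^2}t+\Big(\theta+\frac1t\Big)\big(\operatorname{Var}Y-\beta s^2\big)\ \ge\ \frac\theta{1+t\theta}.$$
Letting $\delta,\gamma\to0$ and then $D\to\infty$ proves Proposition 3. ∎

**Theorem 3.** Neuron $i$ flips only if $\sigma_i(J(t)\sigma)_i<0$. The flip raises $NQ$ by
$$-4\sigma_i(J(t)\sigma)_i+4J_{ii}(t)\ge4J_{ii}(t).$$
Within distance $\delta N$ of a pattern, $Q\ge q(\alpha,t)-O(\sqrt\delta)-o(1)$. For $t>0$ we have $J_{ii}(t)\to\frac{1+t}t(1-g)$ uniformly. By Proposition 3, the total number of flips divided by $N$ is, up to $O(\sqrt\delta)+o(1)$, at most
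$$\frac{q(\alpha/\beta,t)-q(\alpha,t)}{4\frac{1+t}t(1-g)}=\frac{g-\theta}{4(1-g)(1+tg)(1+t\theta)} .$$
By (4), $\theta\le g$ and $1-\theta\le(1-g)/\beta$. Hence $g-\theta\le2(1-g)/(\pi-2)$, and the ratio is at most
$$\frac1{2(\pi-2)(1+tg)}<\frac12 .$$
For $t=0$ we have $J_{ii}\to\alpha$, and the ratio equals $(1/\beta-1)/4=1/(2(\pi-2))$. The initial overlap is at least $1-2\delta$, and each flip lowers it by at most $2/N$. Taking $\delta$ small completes the proof. ∎
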